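\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Rapid Mixing and Exact Simulation without Product Form:\\
High-Volume Assemble-To-Order Systems with Individual Replenishments, up to Critical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
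\maketitle

\begin{abstract}
We study the lost-sales assemble-to-order system in which an order is accepted only if all its items are in stock, and units are replenished independently after exponential lead times with a common mean. This Markov chain is in general neither monotone nor reversible, and has no product form. We prove that it mixes in $O(\log |C|)$ lead times, where $|C|$ is the total capacity, and that its stationary distribution can be sampled exactly in expected polynomial time. The result holds up to critical load, including the square-root window on both sides of it. The items must have comparable demand volumes and capacities. These must exceed a fixed, very large, power of the order size, of the number of products per item, and of the \emph{logarithm} of the number of items. The bill of materials is otherwise arbitrary. Under the same assumptions, envelope perfect sampling can take superpolynomial time. The proof uses replenishment noise to turn an approximate Euclidean contraction, valid only on small clusters of items, into convergence of the whole system in total variation.
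\end{abstract}

\section{Introduction}

Exact simulation is most useful for a Markov chain whose stationary distribution has no formula. It is also hardest to analyze in that case. Two kinds of structure are commonly used to show that a sampler is fast:
\begin{itemize}
\item a coupling that preserves an order, or that makes disagreements between two copies die out, as in coupling from the past \cite{PW};
\item reversibility with respect to known weights, which gives access to spectral methods.
\end{itemize}
We consider a basic inventory model that in general offers neither. In an Assemble-To-Order system with Total Order Service (ATO-TOS), each customer asks for a set of items and is lost unless all of them are available. With \emph{individual replenishments}, the units she takes are then replaced independently of one another.

Song, Xu and Liu \cite{SXL} analyzed such systems by matrix-geometric methods, at a cost exponential in the number $I$ of items. Bu\v si\'c and Coupechoux \cite{BC} introduced exact simulation for them. They showed that their event representation preserves no nontrivial partial order when $I\ge3$, and applied the Envelope Perfect Sampling Algorithm (EPSA, see \cite{BGP}). For infinite-server replenishment they bounded the mean coupling time by $O(|C|^2)$ events. Their bound requires the offered loads of all items to add up to less than \emph{one unit}, however large the capacities are.

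A stock level is usually set near the mean demand during a lead time, plus or minus a few standard deviations. In this regime an item can run out many times per lead time. An order of $k$ items that is accepted in only one of two coupled copies removes one disagreement and can create $k-1$ others. So the natural coupling need not contract.

We prove that the chain nevertheless mixes rapidly. Suppose that lead times have a common mean, that demand volumes and capacities are of order $N$, and that no item is loaded beyond the square-root window around its capacity. For a bill of materials of bounded degree, it suffices that $N$ exceed a fixed power of $\log I$. For a general one, $N$ must also exceed a fixed power of the degrees. Under these assumptions:
\begin{itemize}
\item the chain is close to stationarity after $O(|C|\log|C|)$ events (Theorem~\ref{th:mix}), and can be sampled exactly in expected polynomial time (Theorem~\ref{th:exact});
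\item EPSA can need superpolynomial time (Proposition~\ref{prop:epsa}).
\end{itemize}
The fixed power is very large, so these are asymptotic statements.

We mention the closest results for other models. Blanchet and Dong \cite{BD} sample non-Markovian loss networks exactly. In the square-root regime they obtain a subexponential bound, for a fixed network and a large enough safety margin. Polylogarithmic relaxation times are known for high-dimensional reflected Brownian motions of Harrison--Reiman type \cite{BlC,BB}. The reflection matrix of our model has positive off-diagonal entries and may be singular, so it lies outside that class. Spectral criteria give rapid mixing beyond the range of correlation decay \cite{CCCYZ,GJMPPS}, but they concern reversible chains.

Several ingredients of our proof are known. The contraction in Section~\ref{sec:fact} is Tanaka's computation for normal reflection in a convex set \cite{Ta}, carried out in the space of products. The estimate on simultaneous stock-outs is a quantitative, discrete form of a boundary property of Reiman and Williams \cite{RW}. Combining contraction with smoothing by noise is familiar from \cite{HM}. The comparison with partial order service is from \cite{BC}, and the step from mixing to exact sampling is from \cite{GLMP}.

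The main difficulty is that the contraction holds only up to an error at every item. When $I$ is much larger than $N$, these errors add up to a large quantity. Our new tool is a smoothing lemma that makes the errors proportional to the quantity being estimated, so that they decay with it.

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:boundary} studies the chain near stock-out. Section~\ref{sec:smooth} proves the smoothing lemma, and Section~\ref{sec:fact} writes the transition kernel in a form to which it applies. Section~\ref{sec:proof} combines them, and Section~\ref{sec:conc} concludes. Two drift computations are left to the appendices.

\section{ATO-TOS with individual replenishments}\label{sec:model}

\subsection{Model description}

Let $\I=\{1,\dots,I\}$ be the set of items and $\A$ a family of nonempty subsets of $\I$, called products. Orders for $A\in\A$ arrive as independent Poisson processes of rates $\lambda_A>0$, and $\lambda_i=\sum_{A\ni i}\lambda_A$. Item $i$ has capacity $C_i$, and $|C|=\sum_iC_i$. A state $x\in\X=\prod_i\{0,\dots,C_i\}$ counts the units in replenishment, which we call \emph{outstanding}. The \emph{stock} of item $i$ is $m_i=C_i-x_i$.

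Lead times are independent exponential variables with a common mean, which we take as the unit of time. Thus $\lambda_i$ is the offered load of item $i$.

\subsubsection*{Event representation.}
We use the events of \cite[Sections 3.1 and 4.1]{BC}.
\begin{itemize}
\item An order for $A$ adds $\sum_{i\in A}e_i$ to $x$ if $x_i<C_i$ for all $i\in A$. Otherwise it is refused.
\item For each $i$ and each $1\le j\le C_i$, an event of rate $1$ subtracts $e_i$ if $x_i\ge j$.
\end{itemize}
The total event rate is $\Lambda=\sum_A\lambda_A+|C|$. We write $X_t$ for the chain, $P_t$ for its kernel and $\pi$ for its stationary distribution.

Under Partial Order Service (POS), an order instead takes those of its items that are available. With common events, the POS chain is monotone and dominates the TOS chain \cite[Sections 3.1 and 4.3]{BC}. Each of its coordinates is an Erlang loss system, and the distance between two copies never increases in any coordinate.

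\subsection{Bound for the mixing time}

We make the following assumptions, with real parameters $N$ and $b\ge2$.
\begin{itemize}
\item[(H1)] Every product has at most $b$ items, every item belongs to at most $b$ products, and $\ln I\le b$.
\item[(H2)] For every item, $N\le\lambda_i\le C_i+b\sqrt N$ and $C_i\le bN$.
\end{itemize}
There is no lower bound on the individual rates $\lambda_A$ and no rank condition on the bill of materials.

\begin{theorem}\label{th:mix}
There is an absolute constant $\kappa$ such that, if (H1) and (H2) hold and $N\ge b^\kappa$, then
\[
\|P_t(x,\cdot)-\pi\|_{TV}\le|C|^2e^{-t/2}\qquad\text{for all }x\in\X,\ t\ge0 .
\]
\end{theorem}

The proof occupies Sections~\ref{sec:boundary} to~\ref{sec:proof}. Since $\Lambda\le3|C|$, the chain reaches accuracy $\eta$ after $O(|C|\log(|C|/\eta))$ events on average.

\subsection{Exact sampling}

\begin{theorem}\label{th:exact}
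Under the assumptions of Theorem~\ref{th:mix}, and for rational rates, one can sample exactly from $\pi$ in expected time polynomial in $|C|$ and the input length. The algorithm simulates $O(b|C|^2\log|C|)$ events on average.
\end{theorem}

\begin{proof}
We follow the first reduction of \cite{GLMP}, and start with a lower bound on $\pi$. Each item $i$ lies in a product $A$ with $\lambda_A\ge N/b\ge1$. If $x_i<C_i$, we can go from $x$ to $x+e_i$ in $|A|$ events: replenish the items of $A$ that are out of stock, order $A$, and replenish the remaining items of $A\setminus\{i\}$. Passing through $0$, any state leads to any other in at most $(b+1)|C|$ events, each of probability at least $1/\Lambda$. As $|\X|\le2^{|C|}$, we get $\min\pi\ge\pi_*:=2^{-|C|}\Lambda^{-(b+1)|C|}$.

Let $\nu$ be the law of the chain started at $0$ and run for $k$ independent exponential times of mean $1$. Each of these periods is a geometric number of events with mean $\Lambda$, so $\nu$ is rational. By Theorem~\ref{th:mix}, $\|\nu-\pi\|_{TV}\le|C|^2(2/3)^k$. Linear algebra computes $\nu$ and $\pi$ in time $|\X|^c$ times a polynomial in $k$ and the input length, for an absolute integer $c$.

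Put $\eta=2^{-c|C|}$ and choose $k=O(b|C|\log|C|)$ with $|C|^2(2/3)^k\le\eta\pi_*$. Then $\nu\le(1+\eta)\pi$, so $\nu'=(\pi-(1-\eta)\nu)/\eta$ is a probability distribution. With probability $1-\eta$, output a sample of $\nu$ obtained by simulation. Otherwise compute $\nu'$ and sample from it. The output has law $\pi$, and the second branch has polynomial expected cost.
\end{proof}

\subsection{Comparison with envelopes}

EPSA runs the smallest interval-valued bounding chain, started from $[0,C]$, until it is a single point \cite[Section 4.2]{BC}. The next result is proved in Appendix~\ref{app:epsa}.

\begin{proposition}\label{prop:epsa}
There are absolute constants $c,\beta_0>0$ with the following property. Take three items of capacity $N$ and the single product $\{1,2,3\}$, of rate $N+\beta\sqrt N$, where $\beta_0\le\beta\le N^{10^{-6}}$. With probability at least $1/2$, the envelope chain does not coalesce before time $e^{c\beta^2}$.
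\end{proposition}

For $\beta=b=N^{1/\kappa}$, this system satisfies the assumptions of Theorem~\ref{th:mix}, and $e^{c\beta^2}$ is superpolynomial in $|C|$.

\section{The chain near stock-out}\label{sec:boundary}

\subsection{Scales}

Assumptions (H1) and (H2) remain true when $b$ increases. It therefore suffices to prove Theorem~\ref{th:mix} when
\[
N=b^{10^6}\quad\text{and}\quad b\ge b_0,
\]
for a large absolute constant $b_0$; one can then take $\kappa=10^6\log_2b_0$. We assume this from now on, and set
\[
\sigma=\sqrt N,\qquad a=b^{-8}\sigma,\qquad\tau=b^{-22},\qquad\eps=b^{-50},\qquad\delta=\eps^{200}.
\]
Thus $\sigma=\delta^{-50}$. We will observe the chain at multiples of $\tau$. A stock below $a$ counts as low, and the perturbations we study have size about $\delta\sigma$. Note that $\lambda_i\le2bN$ and $IN/2\le|C|\le e^{2b}$.

All implied constants are absolute. A quantity is \emph{negligible}, written $\negl$, if it is $O(e^{-cb^3})$ for an absolute $c>0$. It remains negligible after multiplication by a fixed power of $|C|$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

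We use Freedman's inequality \cite{Fr} in continuous time \cite{vdG}. If a martingale starts at $0$, has jumps of size at most $1$ and has predictable quadratic variation at most $V$, then
\begin{equation}\label{eq:fr}
\text{its absolute value ever exceeds }2\sqrt{Vy}+y\text{ with probability at most }2e^{-y}.
\end{equation}
When the bound $V$ holds only on an event, we apply this to the stopped martingale.

\subsection{Occupation times}

An \emph{admission process} tracks a subset of the items. Outstanding units return at rate $1$, orders arrive at rates $\lambda_A$, and a predictable rule decides which tracked items of an order are delivered. An item out of stock is never delivered, and everything is delivered if no tracked item of the order is out of stock. The TOS and POS chains are examples. The following lemma is proved in Appendix~\ref{app:occ}.

\begin{lemma}\label{lem:occ}
Consider an admission process on $[0,1]$, with any initial state. Fix tracked items $i\ne j$ and $1\le r\le\sigma/b^2$.
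\begin{itemize}
\item[(a)] The time spent with $m_i<r$ has mean $O(b^2r/\sigma)$.
\item[(b)] With probability $1-O(b^2e^{-b^{32}})$, this time is at most $b^{17}r/\sigma$, the time spent with $m_i=m_j=0$ is at most $b^{37}\sigma^{-5/4}$, and
\[
x_i(t)\ge e^{-t}x_i(0)+(1-e^{-t})N-b^{20}\sigma\quad\text{for all }t\le1.
\]
\item[(c)] If $m_i(0)\ge r\ge b^4$, then w.o.p.\ $m_i>r/2$ until time $b^{-5}(r/\sigma)^2$.
\end{itemize}
The statements about $i$ alone also hold when $i$ is the only tracked item.
\end{lemma}

\subsection{Good states}

Two items are \emph{adjacent} if they belong to a common product. A state is \emph{$r$-congested} if some connected set of at least $b^{30}$ items has all its stocks at most $r$.

For $0\le n\le b^{24}+1$, let $p_n(x)$ be the probability that the POS chain started at $x$ is $(4a+n\eps^2\sigma)$-congested at one of the times $0,\tau,\dots,n\tau$. Define
\[
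\G_n=\Big\{x\in\X:\ \min_ix_i\ge N/4,\quad p_n(x)\le e^{-(n+1)b^3}\Big\}.
\]
A state of $\G_n$ is not $4a$-congested. By monotonicity of the POS chain, it stays in $\G_n$ when we lower a coordinate without going below $N/4$.

\begin{lemma}\label{lem:good}
(a) From any initial state, $X_1\in\G_n$ w.o.p.

(b) If $X_0\in\G_{n+1}$, then w.o.p.\ every state $x$ with $|x-X_\tau|_\infty\le\eps^2\sigma$ is in $\G_n$.
\end{lemma}

\begin{proof}
In both parts, the condition $\min_ix_i\ge N/4$ follows from Lemma~\ref{lem:occ}(b).

(a) Start the POS chain at $C$. By monotonicity, the probability that $m_i(t)\le5a$ is nonincreasing in $t$. By Lemma~\ref{lem:occ}(a), it is therefore $O(b^{-6})$ for $t\ge1$.

We use the counting argument of Beck \cite{Be}. In a connected set of at least $b^{30}$ items, pick one item, then repeatedly pick an item at distance exactly $2$ from those already picked. Each item has fewer than $b^2$ neighbours, so we obtain $l=\lceil b^{28}\rceil$ pairwise nonadjacent items. They form a connected set in the square of the graph, and there are at most $I(eb^4)^l$ such sets. Pairwise nonadjacent coordinates of the POS chain are independent. Hence, by domination,
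\[
\E\,p_n(X_1)\le(n+1)\,I\,\big(O(b^{-2})\big)^l\le e^{-b^{28}},
\]
and Markov's inequality concludes.

(b) Let $\bar X_\tau\ge X_\tau$ be the POS chain started at $X_0$. Let $\bar p$ be the probability that a POS chain started at $\bar X_\tau$ is $(4a+(n+1)\eps^2\sigma)$-congested at one of the times $0,\dots,n\tau$. Every $x$ in the statement exceeds $\bar X_\tau$ by at most $\eps^2\sigma$ in each coordinate. The POS dynamics preserves this relation, so $p_n(x)\le\bar p$. Finally $\E\bar p\le p_{n+1}(X_0)\le e^{-(n+2)b^3}$, and we apply Markov's inequality again.
\end{proof}

\section{Smoothing of finite differences}\label{sec:smooth}

\subsection{Blocks and moves}

We describe a perturbation of the state mainly by amounts of \emph{products}. Call $\V=\A\sqcup\I$ the set of \emph{sites}, with weights $w_A=\lambda_A$ and $w_i=\delta^3N$. For $k\in\R^\V$, put
\[
\|k\|^2=\sum_{v\in\V}\frac{k_v^2}{w_v},\qquad(Sk)_i=k_i+\sum_{A\ni i}k_A .
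\]
A \emph{block} is a set of at most $b^{32}$ sites. A \emph{partition} always means a partition of $\V$ into blocks. Let $\I(B)$ be the set of items that lie in the block $B$ or in a product of $B$. Then $|\I(B)|\le b^{33}$, and in a partition each item lies in at most $b+1$ of the sets $\I(B)$.

For $\Delta\in\R^I$ supported on $\I(B)$, define
\[
\|\Delta\|_B=\min_{k\text{ supported on }B}\Big\{\|k\|+\frac{|\Delta-Sk|_\infty}{\delta^5\sigma}\Big\}.
\]
For other $\Delta$, put $\|\Delta\|_B=\infty$. By Cauchy--Schwarz, $|\Delta|_\infty\le\sqrt{3b}\,\sigma\|\Delta\|_B$.

A \emph{discount} is a diagonal matrix $\Theta$ with entries $\Theta_i\in[1/2,1]$. Given a discount, an \emph{$r$-move on $B$} is a vector $\Delta\in\Z^I$ with $\|\Theta\Delta\|_B\le r$. For a function $F$ on $\Z^I$, a point $z$ and a partition $\cP$, define the seminorm
\[
[F]_{z,\cP,r}=\max\Big(\sum_{B\in\cP}\big(F(z+\Delta_B)-F(z)\big)^2\Big)^{1/2},
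\]
where the maximum is over all choices of an $r$-move $\Delta_B$ on each block.

\subsection{The smoothing lemma}

A \emph{smoothing noise} is a vector $\xi\in\Z^I$ with independent coordinates. Each coordinate is a binomial variable minus its mode, with variance $s_i^2\in[\eps^{78}N,2\eps^{78}N]$. Put
\[
QF(z)=\E F(z+\xi),\qquad R=\eps^{38}\sigma/2.
\]
The noise is much wider than a $\delta$-move, so $QF$ is nearly linear on such moves. This lets us both shrink the moves and change the partition.

\begin{lemma}\label{lem:smooth}
Let $F:\Z^I\to[0,1]$. Suppose that, for some partition $\cP$, we have $[F]_{z',\cP,(1+\tau)\delta}\le M$ whenever $|z'-z|_\infty\le R$. Then, for every partition $\cP'$,
\[
[QF]_{z,\cP',\delta}\le e^{-0.9\tau}M+\negl .
\]
\end{lemma}

\begin{proof}
Take $z=0$, and write $G=QF$ and $\delta'=(1+\tau)\delta$. By Bernstein's inequality, $|\xi|_\infty\le R/2$ w.o.p. In this proof, $\E$, $\Var$ and $\Cov$ refer to $\xi$ conditioned on $|\xi|_\infty\le R$, which still has independent coordinates.

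For $B\in\cP$, let $o_B(y)$ be the maximum of $|F(y+\Delta)-F(y)|$ over $\delta'$-moves on $B$, and let $d_B^2=\E\,o_B(\xi)^2$. By assumption,
\begin{equation}\label{eq:dB}
\sum_{B\in\cP}d_B^2\le M^2 .
\end{equation}
Let $B(v)$ be the block of $\cP$ that contains the site $v$.

\medskip\noindent\textit{Step 1: the variance.}
Changing coordinate $i$ by at most $q=\lfloor\delta^{5/2}\sigma\rfloor$ is a $\delta'$-move on $B(i)$. Join $\xi_i$ to $0$ by steps of length $q$, the last one possibly shorter. There are at most $J=\eps^{38}\delta^{-5/2}=\eps^{-462}$ steps. The map from $\xi_i$ to the start of its $l$-th step is injective, and by unimodality it does not decrease probability. By Cauchy--Schwarz, the mean conditional variance of $F$ in coordinate $i$ is at most $J^2d_{B(i)}^2$. The Efron--Stein inequality gives
\begin{equation}\label{eq:var}
\Var F\le b^{32}J^2M^2 .
\end{equation}

\noindent\textit{Step 2: shifts of the noise.}
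Call $\Delta\in\Z^I$ \emph{small} if $|\Delta|_1\le b^{35}\delta\sigma$. Every $2\delta$-move is small. Let $\varphi$ be the unconditioned mass function of the noise, and put $W_\Delta=\varphi(\xi-\Delta)/\varphi(\xi)$. For small $\Delta$ and any $H$ with $|H|\le1$,
\begin{equation}\label{eq:shift}
\E H(\xi+\Delta)=\E[W_\Delta H(\xi)]+\negl .
\end{equation}
For a binomial law with parameters $(n,p)$ and variance $s^2$, the ratio of the masses at $np+d+1$ and $np+d$ is $(s^2-pd)/(s^2+(1-p)(d+1))$. For our variances and $|d|\le2R$, its logarithm is $-d/s^2+O(\eps^{-80}/N)$. Hence, for small $\Delta$,
\[
\ln W_{\pm\Delta}=\pm\sum_i\frac{\Delta_i\xi_i}{s_i^2}-\sum_i\frac{\Delta_i^2}{2s_i^2}+O(1/\sigma).
\]
With $\gamma=\eps^{-41}\delta=\eps^{159}$, the two sums are at most $\gamma$ and $\gamma^2$ in absolute value. Therefore
\begin{equation}\label{eq:W}
W_\Delta=1+O(\gamma),\qquad\tfrac12(W_\Delta-W_{-\Delta})=\sum_i\frac{\Delta_i\xi_i}{s_i^2}+\zeta_\Delta ,
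\end{equation}
where $\zeta_\Delta=O(\gamma^3)$ depends only on the coordinates in the support of $\Delta$.

\medskip\noindent\textit{Step 3: odd parts.}
Put $g_i=\Cov(\xi_i,F)/(s_i^2\Theta_i)$ and $g_A=\sum_{i\in A}g_i$. Put also
\[
\Gamma_B^2=\sum_{v\in B}w_vg_v^2,\qquad\Gamma^2=\sum_{v\in\V}w_vg_v^2 .
\]
Take any partition, and a $2\delta$-move $\Delta_B$ on each of its blocks. Write $\Theta\Delta_B=Sk^B+\rho^B$, with $k^B$ supported on $B$ and $|\rho^B|_\infty\le\delta^5\sigma$. Since $\E W_{\pm\Delta}=1+\negl$, equations \eqref{eq:shift} and \eqref{eq:W} give
\begin{equation}\label{eq:odd}
\tfrac12\big(G(\Delta_B)-G(-\Delta_B)\big)=\sum_{v\in B}k^B_vg_v+\sum_i\rho^B_ig_i+\Cov(\zeta_{\Delta_B},F)+\negl .
\end{equation}
The squares of the second terms add up to at most $\delta^{10}Nb^{33}(b+1)\sum_ig_i^2\le\delta^6\Gamma^2$.

For the third terms, expand $F$ in its orthogonal (Hoeffding) decomposition. A nonempty set of coordinates is contained in at most $b+1$ of the sets $\I(B)$, so
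\[
\sum_B\Var\E[F\mid\xi_{\I(B)}]\le(b+1)\Var F.
\]
By \eqref{eq:var}, the third terms thus have $\ell^2$ norm $O(\gamma^3Jb^{17})M\le\eps M$.

We apply \eqref{eq:odd} twice. First take the partition $\cP$. Choose $k^B$ of norm $\delta'-\delta^3$ with $\sum_vk_v^Bg_v=(\delta'-\delta^3)\Gamma_B$, and obtain $\Delta_B$ by rounding $\Theta^{-1}Sk^B$. Then $\pm\Delta_B$ are $\delta'$-moves, so the left side of \eqref{eq:odd} is at most $d_B+\negl$ in absolute value. By \eqref{eq:dB},
\[
(\delta'-2\delta^3)\Gamma\le(1+\eps)M+\negl .
\]
Now take $\cP'$ and arbitrary $\delta$-moves, with $\|k^B\|\le\delta$. The left sides of \eqref{eq:odd} have $\ell^2$ norm at most
\begin{equation}\label{eq:odd2}
(\delta+\delta^3)\Gamma+\eps M+\negl\le\Big(\frac1{1+\tau}+3\eps\Big)M+\negl .
\end{equation}

\noindent\textit{Step 4: even parts.}
Let $\Delta$ be a $\delta$-move on $B'\in\cP'$. By \eqref{eq:shift},
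\[
G(\Delta)+G(-\Delta)-2G(0)=\E\big[(1-W_{-\Delta})\big(F(\xi+\Delta)-F(\xi)\big)\big]+\negl .
\]
Let $k$ attain $\|\Theta\Delta\|_{B'}$. We split $\Delta$ into at most $2b^{33}$ pieces. For each $v\in B'$, the rounding of $\Theta^{-1}S(k_v\one_v)$ is a $\delta'$-move on $B(v)$. What remains at an item $i\in\I(B')$ has size at most $2\delta^6\sigma+b+1\le q$, so it is a $\delta'$-move on $B(i)$. All partial sums of these pieces are small.

Telescope $F(\xi+\Delta)-F(\xi)$ along the pieces, and use \eqref{eq:shift} and \eqref{eq:W} to remove each partial sum. The even part is then at most $O(\gamma)\sum d_B+\negl$ in absolute value, with one term for each piece. As $B'$ ranges over $\cP'$, a block of $\cP$ is used at most $b^{32}(b+2)$ times. By Cauchy--Schwarz, the even parts have $\ell^2$ norm $O(\gamma b^{33})M+\negl\le\eps M+\negl$.

Adding this to \eqref{eq:odd2} proves the lemma, since $1/(1+\tau)+4\eps\le e^{-0.9\tau}$.
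\end{proof}

\section{Factorization of the transition kernel}\label{sec:fact}

We now write $P_\tau$ as a random map, followed by a smoothing noise, followed by a second random map.

For a state $x$, let $U(x)=\{i:C_i-x_i\le a\}$. A partition \emph{respects} a set $U$ of items if each $i\in U$ lies in the same block as all the products that contain it. Distances below are in the supremum norm.

\begin{definition}
Let $\Psi:\Z^I\to\X$, let $\Theta$ be a discount and let $z\in\Z^I$. The triple $(\Psi,\Theta,z)$ is \emph{$n$-regular} if $\Psi(z)\in\G_n$ and there is a partition $\cP$, respecting $U(\Psi(z))$, such that for all $z',z''$ within $2R$ of $z$:
\begin{itemize}
\item[(i)] $|\Psi(z')-\Psi(z)|_\infty\le\eps^{18}\sigma$;
\item[(ii)] if $B\in\cP$ and $\|\Theta(z''-z')\|_B\le2\delta$, then $\|\Psi(z'')-\Psi(z')\|_B\le\|\Theta(z''-z')\|_B+\eps^2\delta$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:fact}
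Let $x^*\in\G_{n+1}$, and let $\cN$ be the set of states within $\eps^{18}\sigma$ of $x^*$. There are random maps $\Phi:\cN\to\Z^I$ and $\Psi:\Z^I\to\X$, a random discount $\Theta$, and a smoothing noise $\xi$ independent of all three, with the following properties.
\begin{itemize}
\item[(a)] For each $x\in\cN$, the law of $\Psi(\Phi(x)+\xi)$ is at negligible total variation distance from $P_\tau(x,\cdot)$.
\item[(b)] W.o.p., $(\Psi,\Theta,\Phi(x))$ is $n$-regular for all $x\in\cN$.
\item[(c)] W.o.p., for all $x,x'\in\cN$ and every block $B$ of a partition respecting $U(x^*)$,
\[
\|x'-x\|_B\le2\delta\quad\Longrightarrow\quad\|\Theta(\Phi(x')-\Phi(x))\|_B\le e^{-\tau}\|x'-x\|_B+\eps^2\delta .
\]
\end{itemize}
\end{proposition}

\subsection{Construction}

Call the items of $U(x^*)$ \emph{active} and the others \emph{passive}. The connected components of $U(x^*)$ are the \emph{clusters}, and each has fewer than $b^{30}$ items. Let $\A_K$ be the set of products that meet the cluster $K$. These sets are pairwise disjoint.

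Sample the orders on $[0,\tau]$, and give each order its own lead time for each of its items. To \emph{restart} an item means to number its outstanding units $1,2,\dots$ and to assign them residual lead times from a fresh sequence of exponential variables. Every item is restarted at time $0$. All initial states use the same orders, lead times and sequences.

We define a modified dynamics in which passive items never cause a refusal. Each cluster $K$ then evolves on its own, in three stages. Let $u=b\eps^{78}$.
\begin{enumerate}
\item Until time $t_K$, an order in $\A_K$ is refused if one of its items in $K$ is out of stock. Here $t_K$ is the first time at which all items of $K$ have stock at least $2\eps^7\sigma$ \emph{in the run started from $x^*$}, or $\tau/2$ if this is earlier.
\item The items of $K$ are restarted at $t_K$. All orders in $\A_K$ are accepted until $t_K+u$.
\item The items of $K$ are restarted at $t_K+u$. The rule of stage 1 applies until $\tau$.
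\end{enumerate}
The stopping time $t_K$ is the same for all initial states. By Lemma~\ref{lem:occ}(b), w.o.p.\ every $t_K$ is less than $\tau/2$, since $b^{30}\cdot2b^{17}\eps^7<\tau/2$.

\subsubsection*{The noise.}
The \emph{quiet period} of an active item is its stage 2. That of a passive item is $[0,\tau]$. A unit survives this period with probability $p_i=e^{-u}$ or $p_i=e^{-\tau}$, respectively. Put
\[
n_i=\Big\lceil\frac{\eps^{78}N}{p_i(1-p_i)}\Big\rceil\le N/8 .
\]
Consider the first $n_i$ residual lead times in the sequence used at the start of the quiet period. Let $\xi_i$ be the number of them that outlast the period, minus the mode $\bar n_i$ of this number. Then $\xi$ is a smoothing noise. The maps below do not use these residual lead times.

\subsubsection*{The maps.}
For $i\in K$, let $\Phi_i(x)$ be $\bar n_i$ plus the number of units outstanding at $t_K+u$. For passive $i$, let it be $\bar n_i$ plus the number of units outstanding at $\tau$ that were not ordered in a stage 3. In both cases, we leave out the units numbered $1,\dots,n_i$ at the start of the quiet period.

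Let $z\in\Z^I$ satisfy $0\le z_i\le C_i$ for all active $i$, and run stage 3 on each cluster from $z$. For active $i$, let $\Psi^0_i(z)$ be the value at time $\tau$. For passive $i$, let it be $z_i$ plus the number of units accepted in a stage 3 and still outstanding at $\tau$. Put $\Psi(z)=\Psi^0(z)$ when this is defined and lies in $\X$, and $\Psi(z)=0$ otherwise.

Finally, put $\Theta_i=e^{t_K+u-\tau}$ for $i\in K$, and $\Theta_i=1$ for passive $i$.

\subsection{Approximate contraction}

We compare two inputs of $\Phi$, or two inputs of $\Psi^0$ at distance at most $\sigma$. Let $\Delta$ and $\Delta'$ be the differences of the inputs and of the outputs, discounted to time $\tau$:
\[
\begin{array}{lll}
\text{for }\Phi:&\Delta=e^{-\tau}(x'-x),&\Delta'=\Theta(\Phi(x')-\Phi(x));\\[2pt]
\text{for }\Psi^0:&\Delta=\Theta(z'-z),&\Delta'=\Psi^0(z')-\Psi^0(z).
\end{array}
\]

\begin{lemma}\label{lem:contr}
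W.o.p., the following holds for all such pairs. There is $D\in\R^\V$, supported on the sets $\A_K$ of the clusters where $\Delta$ does not vanish, such that
\begin{equation}\label{eq:lin}
|\Delta'-\Delta-SD|_\infty\le\delta^{10}\sigma .
\end{equation}
For every cluster $K$ and every $k\in\R^\V$,
\begin{equation}\label{eq:tanaka}
\sum_{A\in\A_K}\frac{(k_A+D_A)^2-k_A^2}{\lambda_A}\le b^{48}\Big(\delta^{10}+\frac1\sigma\max_{i\in K}\Big|\Delta_i-\sum_{A\ni i}k_A\Big|\Big).
\end{equation}
If the inputs are within $r\sigma$, with $\delta^{10}\le r\le1$, then the outputs are within $b^{26}\sqrt r\,\sigma$. For $\Phi$, so are the states of each cluster at the end of stage 1.
\end{lemma}

\begin{proof}
Fix a cluster $K$, one of the stages 1 and 3, and two states on $K$ at the start of that stage. Let $[t_0,t_1]$ be the time interval of the stage. Both runs are admission processes on $K$. There are at most $(bN+1)^{2b^{30}}\le e^{b^{31}}$ pairs of states. A union bound therefore lets us use Lemma~\ref{lem:occ}(b), and \eqref{eq:fr} with $y=b^{32}$, for all clusters and pairs at once.

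Let $O_j$ be the indicator that $j\in K$ is out of stock in the first run, and let $O_A=\max_{j\in A\cap K}O_j$. Primes refer to the second run. For $A\in\A_K$ define
\[
\ell_j(t)=\int_{t_0}^{t\wedge t_1}e^{s-\tau}(O_j-O'_j)\,ds,\qquad D_A(t)=\lambda_A\sum_{j\in A\cap K}\ell_j(t),\qquad D_A=D_A(t_1).
\]

\noindent\textit{Linearization.}
For an item $i$, consider the units accepted in this stage through $\A_K$, together with the units present at $t_0$ if $i\in K$. Let $Y_i(t)$ be the number of them outstanding at $t$ in the second run, minus that in the first. Then $e^{t-\tau}Y_i(t)$ has drift
\[
\one_{\{t\le t_1\}}\,e^{t-\tau}\sum_{A\in\A_K,\,A\ni i}\lambda_A(O_A-O_A').
\]
The number of orders containing $i$ that are refused in either run has compensator at most $2\lambda_ib^{18}/\sigma\le4b^{19}\sigma$. By \eqref{eq:fr}, this number is at most $5b^{19}\sigma$. So at most $6b^{19}\sigma$ units are ever outstanding in just one of the runs. The martingale part of $e^{t-\tau}Y_i(t)$ thus has predictable quadratic variation at most $b^{20}\sigma$, and size at most $3b^{26}\sigma^{1/2}$.

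Next, $0\le\sum_jO_j-O_A\le\sum_{j<j'}O_jO_{j'}$, with sums over $A\cap K$. Replacing $O_A$ by $\sum_jO_j$ in both runs changes the integrated drift by at most $2\lambda_ib^{39}\sigma^{-5/4}\le4b^{40}\sigma^{3/4}$. Since $\sigma^{-1/4}=\delta^{12.5}$, we get
\begin{equation}\label{eq:sk}
\Big|e^{t-\tau}Y_i(t)-\Delta_i\one_{\{i\in K\}}-\sum_{A\in\A_K,\,A\ni i}D_A(t)\Big|\le\delta^{11}\sigma .
\end{equation}
We use this for $t\le t_1$ if $i\in K$, and for $t=\tau$ if $i$ is passive.

\medskip\noindent\textit{Contraction.}
For almost every $t\le t_1$,
\[
\frac d{dt}\sum_{A\in\A_K}\frac{(k_A+D_A(t))^2}{\lambda_A}=2\sum_{j\in K}\dot\ell_j(t)\sum_{A\ni j}(k_A+D_A(t)).
\]
By \eqref{eq:sk}, the inner sum differs from $e^{t-\tau}Y_j(t)$ by at most $|\Delta_j-\sum_{A\ni j}k_A|+\delta^{11}\sigma$. Moreover $\dot\ell_jY_j\le0$: if $j$ is out of stock in only one run, that run has more outstanding units of $j$. Since $\int|\dot\ell_j|\le2b^{17}/\sigma$ and $|K|\le b^{30}$, integration gives \eqref{eq:tanaka}.

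Suppose that the inputs are within $r\sigma$. The products containing an item meet at most $b$ clusters. By \eqref{eq:tanaka} with $k=0$ and Cauchy--Schwarz,
\begin{equation}\label{eq:hold}
|SD|_\infty\le\big(2bN\cdot b\cdot2b^{48}r\big)^{1/2}=2b^{25}\sqrt r\,\sigma .
\end{equation}
With \eqref{eq:sk}, this proves the claim about the end of stage 1. In particular, two runs started in $\cN$ are then within $\sigma$.

\medskip\noindent\textit{Quiet periods.}
For $\Psi^0$, summing \eqref{eq:sk} over clusters gives \eqref{eq:lin}. For $\Phi$ we must also account for the quiet periods. Orders of stage 2, and orders that meet no cluster, contribute equally to both runs. At the start of its quiet period, each item has at least $N/5\ge n_i$ outstanding units, by Lemma~\ref{lem:occ}(b). The two runs differ there by an interval of at most $\sigma$ unit numbers. By Hoeffding's inequality, w.o.p.\ the number of survivors in every such interval is within $\sigma^{2/3}$ of its mean. This gives \eqref{eq:lin} for $\Phi$.

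The bound on the outputs follows from \eqref{eq:lin} and \eqref{eq:hold}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fact}}

\noindent\textit{Part (a).}
Build the true chain from $x$ with the same orders, lead times and restarts. Restarts occur at stopping times, so by lack of memory they do not change its law. The true and modified dynamics agree until a passive item, or an item in stage 2, is out of stock.

A passive item starts with stock at least $a/2$. By Lemma~\ref{lem:contr}, w.o.p.\ an active item starts stage 2 with stock at least $2\eps^7\sigma-\eps^8\sigma\ge\eps^7\sigma$. By Lemma~\ref{lem:occ}(c), w.o.p.\ these stocks remain above $a/4$ and $\eps^7\sigma/2$, respectively, throughout the quiet period. W.o.p.\ each item also begins that period with at least $n_i$ outstanding units. Hence $X_\tau=\Psi^0(\Phi(x)+\xi)$ w.o.p.

\medskip\noindent\textit{Part (c).}
We treat $\Phi$ and $\Psi^0$ together. Let $B$ be a block of a partition respecting $U(x^*)$, and suppose $\|\Delta\|_B\le2\delta$. If a cluster $K$ meets $\I(B)$, then $K$ and $\A_K$ lie in $B$. Passive coordinates influence no other coordinate. Hence $D$ is supported on $B$, and $\Delta'$ on $\I(B)$.

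Let $k$ attain $\|\Delta\|_B$. Then
\[
\Big|\Delta_i-\sum_{A\ni i}k_A\Big|\le|k_i|+2\delta^6\sigma\le3\delta^{5/2}\sigma .
\]
Summing \eqref{eq:tanaka} over the clusters in $B$ gives $\|k+D\|^2\le\|k\|^2+4b^{80}\delta^{5/2}$. We use $k+D$ to bound $\|\Delta'\|_B$, and obtain from \eqref{eq:lin}
\begin{equation}\label{eq:nonexp}
\|\Delta'\|_B\le\|\Delta\|_B+2b^{40}\delta^{5/4}+\delta^5\le\|\Delta\|_B+\eps^2\delta .
\end{equation}
For $\Phi$, this is (c).

\medskip\noindent\textit{Part (b).}
Run the true chain from $x^*$, and put $z^0=\Phi(x^*)+\xi$. Let $U^+$ be the set of items with stock at most $4a$ in $x^*$. By the proof of (a) and Lemmas~\ref{lem:occ} and~\ref{lem:good}, the following hold w.o.p.:
\begin{itemize}
\item $|\xi|_\infty\le R$ and $X_\tau=\Psi^0(z^0)$;
\item the active coordinates of $z^0$ lie in $[N/5,\,C_i-\eps^7\sigma/2]$;
\item the passive coordinates of $X_\tau$ lie in $[N/5,\,C_i-a/4]$;
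\item the items outside $U^+$ have stock above $2a$ in $X_\tau$;
\item every state within $\eps^2\sigma$ of $X_\tau$ is in $\G_n$.
\end{itemize}
Assume these and the conclusion of Lemma~\ref{lem:contr}. Let $x\in\cN$ and $z=\Phi(x)$, so that $z$ is within $\eps^8\sigma$ of $\Phi(x^*)$. Any $z'$ within $2R$ of $z$ is then within $2\eps^8\sigma$ of $z^0$. So $\Psi^0(z')$ is defined and is within $\eps^2\sigma$ of $X_\tau$. It therefore lies in $\X$, equals $\Psi(z')$, and belongs to $\G_n$. Also $U(\Psi(z))\subset U^+$.

Let $\cP$ be the finest partition respecting $U^+$. Since $x^*$ is not $4a$-congested, its parts have at most $(b+1)b^{30}$ sites, so they are blocks. It respects both $U(x^*)$ and $U(\Psi(z))$. Condition (i) is Lemma~\ref{lem:contr} with $r=\eps^{38}$, and condition (ii) is \eqref{eq:nonexp}. \qed

\section{Proof of Theorem~\ref{th:mix}}\label{sec:proof}

Fix $f:\X\to[0,1]$ and put $f_n=P_{n\tau}f$. Define
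\[
M_n=\sup\,[Q(f_n\circ\Psi)]_{z,\cP',\delta},
\]
where the supremum is over all $n$-regular triples $(\Psi,\Theta,z)$, all smoothing noises and all partitions $\cP'$. Clearly $M_0\le|\V|^{1/2}$.

\begin{lemma}\label{lem:rec}
For $n\le b^{24}$, we have $M_{n+1}\le e^{-0.9\tau}M_n+\negl$.
\end{lemma}

\begin{proof}
Let $(\Psi,\Theta,z)$ be $(n+1)$-regular with partition $\cP$, and let $Q$ come from any smoothing noise. Apply Proposition~\ref{prop:fact} at $x^*=\Psi(z)$, and mark the objects it provides with a tilde. Consider the random functions
\[
\tilde G=\tilde Q(f_n\circ\tilde\Psi),\qquad F=\tilde G\circ\tilde\Phi\circ\Psi .
\]
By condition (i), $F$ is defined within $2R$ of $z$. We set it to $0$ elsewhere. By Proposition~\ref{prop:fact}(a), $f_{n+1}\circ\Psi=\E F+\negl$ within $2R$ of $z$. Since $|\xi|_\infty\le R$ w.o.p., convexity of the seminorm gives
\begin{equation}\label{eq:conv}
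[Q(f_{n+1}\circ\Psi)]_{z,\cP',\delta}\le\E\,[QF]_{z,\cP',\delta}+\negl .
\end{equation}

Suppose that (b) and (c) of the proposition hold. Let $z'$ be within $R$ of $z$, and put $\tilde z=\tilde\Phi(\Psi(z'))$. Let $\Delta_B$ be a $(1+\tau)\delta$-move on $B\in\cP$. By (ii) and (c),
\[
\big\|\tilde\Theta\big(\tilde\Phi(\Psi(z'+\Delta_B))-\tilde z\big)\big\|_B\le e^{-\tau}(1+\tau)\delta+2\eps^2\delta\le\delta ,
\]
because $e^{-\tau}(1+\tau)\le1-\tau^2/3$. So $\tilde\Phi\circ\Psi$ sends these moves to $\delta$-moves at $\tilde z$. By (b), the triple $(\tilde\Psi,\tilde\Theta,\tilde z)$ is $n$-regular. Hence $[F]_{z',\cP,(1+\tau)\delta}\le M_n$.

Lemma~\ref{lem:smooth} now gives $[QF]_{z,\cP',\delta}\le e^{-0.9\tau}M_n+\negl$. On the negligible event where (b) or (c) fails, this seminorm is at most $|\V|^{1/2}$. We conclude with \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mix}]
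Let $n\le b^{24}$. By Lemma~\ref{lem:rec}, $M_n\le|\V|^{1/2}e^{-0.9n\tau}+\negl$.

Let $x\in\G_{n+1}$ and $i\in\I$. Apply Proposition~\ref{prop:fact} at $x^*=x$. In the finest partition respecting $U(x)$, let $B$ be the block of $i$. Then $\|e_i\|_B\le\delta/2$. By (c), w.o.p.\ $\Phi(x-e_i)-\Phi(x)$ is a $\delta$-move on $B$. Parts (a) and (b) then give
\[
|f_{n+1}(x)-f_{n+1}(x-e_i)|\le M_n+\negl .
\]
From any state of $\G_{n+1}$, at most $|C|$ such steps inside $\G_{n+1}$ lead to the state with all coordinates $\lceil N/4\rceil$. So $f_{n+1}$ varies by at most $2|C|M_n+\negl$ on $\G_{n+1}$.

Let $\bar d(t)=\max_{x,x'}\|P_t(x,\cdot)-P_t(x',\cdot)\|_{TV}$. Since $f$ was arbitrary, Lemma~\ref{lem:good}(a) yields
\[
\bar d\big(1+(n+1)\tau\big)\le2|C|\,|\V|^{1/2}e^{-0.9n\tau}+\negl .
\]
We have $|\V|\le(b+1)I$ and $|C|\ge IN/2$, and $\bar d$ is nonincreasing. Hence $\bar d(t)\le|C|^2e^{-0.9t}$ for $0\le t\le b^2$.

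As $|C|\le e^{2b}$, this gives $\bar d(b^2)\le e^{-b^2/2}$. The inequality $\bar d(s+t)\le\bar d(s)\bar d(t)$ then gives $\bar d(t)\le|C|^2e^{-t/2}$ for all $t$. Finally, $\|P_t(x,\cdot)-\pi\|_{TV}\le\bar d(t)$.
\end{proof}

\section{Further remarks and conclusions}\label{sec:conc}

Under (H1), (H2) and $N\ge b^\kappa$, the ATO-TOS system with individual replenishments mixes in a near-linear number of events and admits a polynomial exact sampler. The bound of \cite{BC} needs a total offered load below one unit. Here every item may be loaded to its capacity, and there may be as many as $\exp(N^{1/\kappa})$ items. The proof never makes two trajectories meet, which is why it applies where envelopes fail.

The result has three limitations.
\begin{itemize}
\item We made no attempt to reduce $\kappa$, and our value has no practical use. The dependence on $\log I$ comes from asking all clusters to be small at once. We do not know whether it can be removed.
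\item The common mean lead time is used in \eqref{eq:sk}, where all items are discounted at the same rate. We do not know whether Theorem~\ref{th:mix} holds for unequal means, or for single-server replenishment.
\item The sampler relies on the mixing bound, and on a costly correction that is run with exponentially small probability. An efficient algorithm that detects its own stopping time in this regime, as coupling from the past does, remains to be found.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:occ} (Occupation times)}\label{app:occ}

The events that affect an item have total rate at most $3bN$. When $m_i\le b\sigma$, the return rate satisfies $x_i\ge\lambda_i-2b\sigma$. Our test functions are nondecreasing in the stocks, so refusals can only increase their drift.

\medskip\noindent\textit{One item.}
Round $r$ up to an integer, which costs at most a factor $2$, and let $h=\sigma/b$. Define $\chi$ by $\chi(0)=0$ and
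\[
\chi(m+1)-\chi(m)=c(m):=\min\{(m+1)/r,\ 1,\ (2-m/h)^+\}.
\]
Then $c(-1)=0$ and $0\le\chi\le2h+1$. The drift of $\chi(m_i)$ is at least
\[
\lambda_i\big(c(m_i)-c(m_i-1)\big)-(\lambda_i-x_i)c(m_i)\ge\frac Nr\one_{\{m_i<r\}}-4b^2\sigma .
\]
Taking expectations proves (a). By \eqref{eq:fr} with $V=3bN$ and $y=b^{32}$, the martingale part is $O(b^{16.5}\sigma)$. This proves the first bound of (b).

Apply that bound with $r=1$ to $i$ and its tracked neighbours. The rate of refusals of item $i$ then integrates to at most $\lambda_ib^{18}/\sigma\le2b^{19}\sigma$. The drift of $e^tx_i(t)$ is $e^t$ times the difference between $\lambda_i$ and this rate. Its martingale part is again $O(b^{16.5}\sigma)$. This proves the last bound of (b).

For (c), let $t=b^{-5}(r/\sigma)^2$. While $m_i\le r$, the drift of $m_i$ is at least $-2b\sigma$, and $2b\sigma t\le r/b$. By \eqref{eq:fr} with $y=b^3$, w.o.p.\ the martingale part on $[0,t]$ is at most $2\sqrt{3b^4Nt}+b^3=O(r/\sqrt b)$. So $m_i$ cannot fall from $r$ to $r/2$.

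\medskip\noindent\textit{Two items.}
Put
\[
v=\Big(\frac{m_i+b^2}{\sqrt{\lambda_i}},\ \frac{m_j+b^2}{\sqrt{\lambda_j}}\Big).
\]
We use the test function $H(|v|)$, with the Euclidean norm. Here $H$ is a fixed smooth nondecreasing function, equal to $s^{3/4}$ on $(0,1]$ and constant on $[2,\infty)$. Its drift vanishes when $|v|>3$.

When $|v|\le3$, both stocks are at most $b\sigma$. Compare the process with the walk that accepts every order and has return rates $\lambda_i$ and $\lambda_j$. The true drift is at least the drift for this walk, minus $O(b|v|^{-1/4})$.

In the coordinates $v$, the walk has mean zero. Its covariance matrix has diagonal entries $2$ and an off-diagonal entry in $[0,1]$, so its eigenvalues lie in $[1,3]$. The Hessian of $|v|^{3/4}$ has eigenvalues $\frac34|v|^{-5/4}$ and $-\frac3{16}|v|^{-5/4}$. For $|v|\le1/2$, the second-order term in the drift is therefore at least $\frac3{32}|v|^{-5/4}$. Jumps have length at most $\sqrt2/\sigma\le|v|/b$, so the Taylor remainder is $O(b^{-1}|v|^{-5/4})$. For $1/2<|v|\le3$ the drift for the walk is $O(1)$. Altogether, at every state,
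\[
\text{the drift of }H(|v|)\text{ is at least }\tfrac1{16}|v|^{-5/4}-O(b^2).
\]

Let $Z_t=\int_0^t|v|^{-5/4}ds$. The martingale part has jumps at most $1$. Its predictable quadratic variation grows at rate $O(b|v|^{-1/2})\one_{\{|v|\le3\}}$, so it is $O(bZ_t)$. Stop when $Z_t$ reaches $b^{34}$. By \eqref{eq:fr} with $y=b^{32}$, the stopped martingale is $O(b^{33.5})$. As $H$ is bounded, the drift inequality then forces $Z_1<b^{34}$.

When $m_i=m_j=0$ we have $|v|\le\sqrt2\,b^2/\sigma$. The time spent there is thus at most $2b^{36.5}\sigma^{-5/4}$, which completes the proof of (b). \qed

\section{Proof of Proposition~\ref{prop:epsa} (Coupling time of the envelopes)}\label{app:epsa}

The forward and backward coalescence times have the same law, so we work forward in time. Let $\underline x\le\bar x$ be the envelopes, and let $\lambda=N+\beta\sigma$.

The envelope formulas of \cite[Section 4.2]{BC} give the following description, valid until a coordinate of $\underline x$ reaches $N$. The upper envelope is the POS chain started at $C$. An order increases $\underline x_i$ exactly when $\bar x_j<N$ and $\bar x_k<N$, where $\{i,j,k\}=\{1,2,3\}$. Replenishments act on both envelopes as usual.

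Put $L_i(t)=\lambda\int_0^te^{s-t}\one_{\{\bar x_i(s)=N\}}ds$. Up to and including that hitting time,
\begin{align*}
\bar x_i(t)&=N+(1-e^{-t})\beta\sigma-L_i(t)+\text{error},\\
\underline x_i(t)&=(1-e^{-t})(N+\beta\sigma)-L_j(t)-L_k(t)+\text{error}.
\end{align*}
The errors consist of discounted martingales and, in the second line, $\lambda$ times the discounted time spent with $\bar x_j=\bar x_k=N$.

On each unit interval, apply \eqref{eq:fr} with $V=O(N)$ and $y$ a small multiple of $\beta^2$. Apply also Lemma~\ref{lem:occ}(b) to the POS chain, with $b=N^{10^{-6}}\ge\beta$. The discount factors of the intervals form a geometric series. So, for small $c$ and large $\beta_0$, with probability at least $1/2$ all errors are at most $\eta=\beta\sigma/10$ until time $e^{c\beta^2}$.

On this event, $\bar x_i\le N$ gives $L_i\ge(1-e^{-t})\beta\sigma-\eta$. It follows that both $N-\underline x_i$ and $\frac13\sum_i(\bar x_i-\underline x_i)$ are at least
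\[
e^{-t}N+(1-e^{-t})\beta\sigma-3\eta\ge0.7\beta\sigma>0 .
\]
So the lower envelope does not reach $N$, and the envelopes do not meet. \qed

\begin{thebibliography}{99}

\bibitem{BB} S.~Banerjee and A.~Budhiraja. Parameter and dimension dependence of convergence rates to stationarity for reflecting Brownian motions. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem{Be} J.~Beck. An algorithmic approach to the Lov\'asz local lemma I. \emph{Random Structures Algorithms} 2, 1991.

\bibitem{BlC} J.~Blanchet and X.~Chen. Rates of convergence to stationarity for reflected Brownian motion. \emph{Math. Oper. Res.} 45, 2020.

\bibitem{BD} J.~Blanchet and J.~Dong. Perfect sampling for infinite server and loss systems. \emph{Adv. Appl. Probab.} 47, 2015. arXiv:1312.4088.

\bibitem{BC} A.~Bu\v si\'c and E.~Coupechoux. Exact simulation for assemble-to-order systems. arXiv:1402.5391, 2014.

\bibitem{BGP} A.~Bu\v si\'c, B.~Gaujal and F.~Pin. Perfect sampling of Markov chains with piecewise homogeneous events. \emph{Performance Evaluation} 69, 2012. arXiv:1012.2910.

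\bibitem{CCCYZ} X.~Chen, Z.~Chen, Z.~Chen, Y.~Yin and X.~Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406, 2025.

\bibitem{Fr} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.

\bibitem{GJMPPS} A.~G\"obel, M.~Jenssen, M.~Michelen, M.~Pappik, W.~Perkins and L.~Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.

\bibitem{GLMP} A.~G\"obel, J.~Liu, P.~Manurangsi and M.~Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

\bibitem{HM} M.~Hairer and J.~Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.

\bibitem{PW} J.~Propp and D.~Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms} 9, 1996.

\bibitem{RW} M.~Reiman and R.~Williams. A boundary property of semimartingale reflecting Brownian motions. \emph{Probab. Theory Related Fields} 77, 1988.

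\bibitem{SXL} J.-S.~Song, S.~Xu and B.~Liu. Order-fulfillment performance measures in an assemble-to-order system with stochastic leadtimes. \emph{Oper. Res.} 47, 1999.

\bibitem{Ta} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 1979.

\bibitem{vdG} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1995.

\end{thebibliography}

\end{document}
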